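# How Much Can Tolerating False Discoveries Raise the Westfall-Young Threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract** A miner of significant patterns can use a larger significance threshold if it is allowed up to $g-1$ false discoveries. We bound this gain for the two-sided Fisher test, for every dataset and every pattern family that stays fixed when the labels are permuted. Let $\delta_g(\alpha)$ be the threshold given by the exact permutation distribution at level $\alpha$. We prove that $\delta_g(\alpha)\le \Lambda^{O(1/\varepsilon^3)}g\,\delta_1(\alpha+\varepsilon)$ and, for $\alpha$ below an absolute constant, that $\delta_g(\alpha)\le(\Lambda g/\alpha)\,\delta_1(O(\alpha))$. Here $\Lambda\ge2$ measures the discreteness of the test. Thus, up to discreteness and a change of level, no dependence among patterns makes the gain more than linear in $g$. Closed itemsets attain the second bound up to a constant factor for infinitely many $g$. They also show that neither the dependence on $\Lambda$ nor the change of level can be removed. Our constants are large, and the results concern rates of growth.

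**Keywords** Significant pattern mining; permutation testing; generalized family-wise error rate; reversible Markov chains.

## 1 Introduction

Significant pattern mining looks for itemsets, subgraphs, or other patterns whose occurrence is associated with a class label. Since a dataset contains very many patterns, the significance threshold is usually chosen to bound the *family-wise error rate* (FWER), the probability of reporting any false discovery.

LAMP (Terada et al., 2013) obtains such a threshold by counting testable patterns. The permutation procedure of Westfall and Young (1993) also exploits the dependence among them. It underlies WYlight (Llinares-López et al., 2015) and the top-$k$ algorithm TopKWY of Pellegrina and Vandin (2020).

Even this threshold may leave few discoveries. Pellegrina and Vandin therefore extend TopKWY to the *generalized* FWER ($g$-FWER), the probability of at least $g$ false discoveries, and base two further variants on it. On one dataset the output grows more than a hundredfold. However, their analysis leaves open how far the threshold can rise. For independent continuous tests it rises linearly in $g$. Patterns are strongly dependent, and one may hope that ignoring a few extreme $p$-values in each permuted dataset gains much more.

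For general $p$-values this does happen. Among $M$ of them, let one, chosen at random, be uniform on $[0,1/M]$, and let the others share a value uniform on $(1/M,1]$. Each is uniform on $[0,1]$, yet tolerating one false discovery raises the threshold from $\alpha/M$ to more than $\alpha$. We show that permuted labels impose a much stronger limit.

### 1.1 Our Contribution

We consider the two-sided Fisher test under uniformly permuted labels, with no assumption on how the patterns overlap. Our contributions are:

- we prove a lower bound on the number of false discoveries (Theorem 1). If some pattern passes a given threshold then, outside an event of probability $\varepsilon$, at least $g$ patterns pass a threshold $\Lambda^{O(1/\varepsilon^3)}g$ times larger, provided the latter is below 1.
- we prove a second bound that is linear in the discreteness $\Lambda$, at the price of a constant factor in the level (Theorem 2). The two bounds limit the thresholds of all three variants of TopKWY.
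- we construct itemset datasets that match the second bound on thresholds up to a constant factor, for every limiting value of $\Lambda$, every small $\alpha$, and infinitely many $g$ (Theorem 3).
- we show that the change of level is necessary. At a common level the gain is unbounded, already for $g=2$ and $\Lambda=2$ (Theorem 4).

### 1.2 Additional Related Work

Lehmann and Romano (2005) show that the threshold $g\alpha/M$ controls the $g$-FWER of any $M$ tests. Korn et al. (2004) and Romano and Wolf (2007) adapt to the dependence by resampling. Delattre and Roquain (2015) and Dey and Bhandari (2025) derive thresholds under specific dependence models. These works provide valid thresholds, while we bound how large a valid threshold can be. For $g=1$, Meinshausen et al. (2011) prove asymptotic optimality of the Westfall-Young procedure under block dependence and sparsity.

For exactly uniform $p$-values with positive regression dependence, a linear bound follows from the conditioning argument of Benjamini and Yekutieli (2001). We assume neither property. We know of no earlier bound of this kind for arbitrary pattern families.

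The closest results in probability concern near-maxima of Gaussian fields. Chatterjee (2008) and Ding et al. (2015) find many nearly orthogonal near-maxima when the maximum is superconcentrated. Their counts depend on the variance of the maximum and do not give a linear rate on the $p$-value scale. We take from them the idea of following an extreme statistic under noise. Shen (2026) studies anti-concentration of the gaps between the top Gaussian coordinates, whereas we show that gaps are rarely large. Our semigroup estimates use the classical methods of Rota (1962) and Stein (1970).

## 2 Background and Problem Definition

### 2.1 Significant Pattern Mining

A dataset has $n$ transactions, of which $n_1$ have label 1, with $1\le n_1\le n/2$. A *labeling* is the set $y$ of transactions with label 1, and $\mu$ is the uniform distribution on the $\binom n{n_1}$ labelings.

We fix any finite family of patterns, for example the closed itemsets. The *cover* of a pattern is the set of transactions containing it, and its *support* $x$ is the size of the cover. Its *count* $a(y)$ is the number of transactions of the cover that lie in $y$. Under $\mu$, the distribution of the count and its $p$-value are
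$$\pi(a)=\binom{n_1}{a}\binom{n-n_1}{x-a}\Big/\binom nx,\qquad p(a)=\sum_{a':\,\pi(a')\le\pi(a)}\pi(a').$$
A count is *attainable* if $\pi(a)>0$. Patterns with $x\in\{0,n\}$ always have $p$-value 1, and we ignore them. For the others, put
$$m=\frac{xn_1}{n},\qquad q(a)=\frac{a(n-x-n_1+a)}n,\qquad r(a)=\frac{(x-a)(n_1-a)}n .$$
Between the extreme attainable counts, $q$ increases and $r$ decreases. Moreover,
$$q(a)-r(a)=a-m,\qquad \pi(a+1)\,q(a+1)=\pi(a)\,r(a).\tag{1}$$
In particular $\pi$ is unimodal. We also write
$$v=q(m)=r(m)=\frac{x(n-x)n_1(n-n_1)}{n^3},\qquad u(z)=1+\frac vz\quad(z>0).$$
Replacing a cover by its complement reflects the counts and preserves $v$ and all $p$-values.

### 2.2 Westfall-Young Permutation Testing

Let $N_\delta(y)$ be the number of patterns with $p$-value at most $\delta$ under the labeling $y$. For $y\sim\mu$ all of them are false discoveries. The threshold for the $g$-FWER at level $\alpha\in(0,1)$ is
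$$\delta_g(\alpha)=\sup\{\delta\in[0,1]:\ \mu(N_\delta\ge g)\le\alpha\}.$$
If $\delta=\delta_g(\alpha)<1$, then $\mu(N_\delta\ge g)>\alpha$, because this probability is a right-continuous step function of $\delta$.

We work with these exact thresholds. An estimate from $j_p$ independent permutations lies between $\delta_g(\alpha-\varepsilon)$ and $\delta_g(\alpha+\varepsilon)$ with probability at least $1-2e^{-2j_p\varepsilon^2}$, by the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990).

### 2.3 Problem Definition

Our goal is to bound $\delta_g$ in terms of $\delta_1$. Since a threshold can rise for free between consecutive attainable $p$-values, the answer must involve their spacing.

The *granularity* $\Lambda(\delta)$ is the least $\Lambda\ge2$ such that $\pi(a)\le\Lambda\,\pi(a')$ for every pattern and all attainable counts $a,a'$ with $|a-a'|=1$ and $p(a)>\delta$. It depends on the supports of the patterns, but not on their overlaps. Lemma 7 shows that $\Lambda(\delta)=O((n/n_1)\ln^2(2/\delta))$, and that $\Lambda(\delta)=2$ when no support is close to $0$ or $n$.

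## 3 Limits on the Generalized Threshold

In this section we state our two bounds and describe the strategy behind them (Section 3.1). We then prove them (Section 3.2) and apply them to TopKWY (Section 3.3). In both theorems $C\ge1$ is an absolute constant, the dataset and the pattern family are arbitrary, $0<\delta<\delta'<1$, $g$ and $h$ are positive integers, and $\Lambda=\Lambda(\delta)$.

**Theorem 1** *For every $\varepsilon\in(0,1)$,*
$$\mu(N_\delta\ge h,\ N_{\delta'}<g)\le\varepsilon+\Lambda^{C/\varepsilon^3}\,\frac{g\delta}{h\delta'} .$$

**Theorem 2**
$$\mu(N_\delta\ge h)\le C\,\mu(N_{\delta'}\ge g)+C\Lambda\,\frac{g\delta}{h\delta'} .$$

Both are trivial for $g\le h$, so we assume $g>h$ in their proofs.

### 3.1 Main Strategy

We start from a labeling in which some pattern has $p$-value at most $\delta$, and swap labels at random until that $p$-value is slightly below $\delta'$. This spreads the probability carried by one pattern over a set about $\delta'/\delta$ times larger. Labelings with few significant patterns therefore receive little probability.

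The difficulty is to control where the walk ends. A fixed running time misses $\delta'$ by a factor that grows with $\delta'/\delta$, while a random stopping time need not preserve $\mu$. We repeatedly estimate the time still needed and run for half of it. The relative corrections to these estimates are summable, and so is their effect on the final distribution.

**The swap chain.** Every pair of transactions with different labels exchanges its labels at rate $1/n$. This is the Bernoulli-Laplace chain, which is reversible for $\mu$. We write $T_t$ for its semigroup and $\|\cdot\|$ for the norm of $L^2(\mu)$. The count of a pattern is itself a Markov chain, moving down at rate $q(a)$ and up at rate $r(a)$.

**The target.** Fix $\eta\in(0,1/200]$, and put $D=\eta^{-3}$ and $\eta_i=2^{-i/3}\eta$. Then $\sum_{i\ge1}\eta_i<4\eta$.

The counts with $p(a)>\delta$ form an interval. An *oriented pattern* is a pattern with a choice of its cover or the complement, such that some attainable count lies above this interval. Let $A$ be the smallest such count, and let $b$ be the largest count with $p(b)>\delta'$. Then $b<A$. Since $\pi(b+1)<\pi(b)$, (1) gives $b+1>m$.

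Let $Z_0>0$ solve $Z_0=8D\,u(Z_0)$, and define
$$Z=\max\{b+1-m,\ Z_0\},\qquad u=u(Z),\qquad \omega=u/Z,\qquad W=[m+Z,\ m+Z+16Du].$$
Thus $8D\omega\le1$, $Z\ge\max\{8,\sqrt v\}$, and $W\subseteq[b+1,\ m+3Z]$. We call the oriented pattern *fine* if $v\ge6Z$, and *coarse* otherwise. Coarse patterns have $u<7$. The following lemma is proved in Section 4.

**Lemma 1** *For every oriented pattern:*

*(a) $\pi(b)\ge\delta'/(20Du)$ and $\max W-b\le25Du$.*

*(b) Let $\Gamma=2^{200D}$ if the pattern is fine, and $\Gamma=\Lambda^{200D}$ if it is coarse. If $\delta'>\Gamma\delta$, then $A>\max W$ and $\pi(a)\ge\delta'/(\Gamma u)$ for all integers $a\in W$.*

The estimated time to the target is $\theta(y)=\ln((a(y)-m)/Z)$, taken as $-\infty$ when $a(y)\le m$. Algorithm 1 describes the walk. It is used only in the analysis.

> **Algorithm 1: Steered walk**
>
> **Input:** a set of labelings $U\subseteq\{N_\delta\ge h\}$.
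>
> 1. Draw $X\sim\mu$. Abort if $X\notin U$.
> 2. Draw $S$ uniformly among the patterns with $p$-value at most $\delta$ under $X$. Orient it so that $a(X)\ge A$. All parameters below are those of $S$.
> 3. If $a(X)>\max W$, take the integer $J$ with $2^{-J}\theta(X)\in[2D\omega,4D\omega)$ and set $\theta_J=\theta(X)$. Otherwise set $J=0$ and $\theta_0=D\omega$. In both cases set $Y_J=X$.
> 4. For $i=J,\dots,1$: run the chain from $Y_i$ for time $\theta_i/2$, reaching $Y_{i-1}$. Set $\theta_{i-1}=\theta(Y_{i-1})$, and abort unless $e^{-\eta_i}\le2\theta_{i-1}/\theta_i\le e^{\eta_i}$.
> 5. Draw $\xi$ uniformly from $[0,1/2]$. Run the chain from $Y_0$ for time $\xi\theta_0$ and output the labeling $Y$ reached.

In the first case of line 3 we have $\theta(X)>\ln(1+16D\omega)\ge8D\omega$, so $J$ is positive. Since $e^{4\eta}<2$, a walk that has not aborted satisfies
$$2^iD\omega\le\theta_i\le2^{i+3}D\omega\qquad(0\le i\le J).\tag{2}$$
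We denote by $\mathcal E$ the event that the walk produces an output.

### 3.2 Analysis

We first follow the count of $S$.

**Lemma 2** *Given any oriented pattern and any starting count $a(X)\ge A$, line 4 aborts with probability at most $64\eta$. If $a(X)>\max W$ and line 5 is reached, then conditionally on the past*
$$\Pr(a(Y)\notin W)\le\eta,\qquad \Pr(a(Y)=a)\le24/u\quad\text{for all }a\in W.$$

*Proof* Let $z_t$ be the count minus $m$ after time $t$, starting from $z_0=Ze^\theta$ with $\theta>0$. By (1), $\mathbb Ez_t=z_0e^{-t}$. Since $\min\{q,r\}\le v$, we have $q+r\le2v+|z_t|$. The variance $V(t)$ of $z_t$ therefore satisfies
$$V'=-2V+\mathbb E(q+r)\le-2V+2v+z_0e^{-t}+\sqrt V\le-V+2v+\tfrac14+z_0e^{-t}.$$
Integrating, and using $\mathbb Ez_t\ge Z$ for $t\le\theta$, we get
$$V(t)\le2t\,(v+\mathbb Ez_t)\qquad(0\le t\le\theta).\tag{3}$$

In iteration $i$ we have $t=\theta_i/2$ and $\mathbb Ez_t=Ze^t$. By (3), $z_t/\mathbb Ez_t$ has variance at most $2t\omega e^{-t}$. Since $\theta_{i-1}=t+\ln(z_t/\mathbb Ez_t)$, the iteration succeeds whenever $|z_t/\mathbb Ez_t-1|\le1-e^{-\eta_it/2}$. By Chebyshev's inequality, the bound $1-e^{-s}\ge se^{-s}$, and (2), it fails with probability at most
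$$\frac{8\omega}{\eta_i^2t}\le\frac{16}{\eta_i^22^iD}=16\eta_i .$$
Summing over $i$ proves the first claim.

In line 5, put $\theta=\theta_0\in[D\omega,8D\omega]$ and $\ell=\theta/2$, and recall that $\theta\le1$. For $t\le\ell$, (3) gives $V(t)\le3\theta Zu\le24Du^2$. Also $\mathbb Ez_t\in[Z+Du/2,\ Z+14Du]$. Hence $\Pr(a(Y)\notin W)\le96/D\le\eta$.

For an attainable $a\in W$, let $f(j)=(a-j)_+$. The generator of the count maps $f$ to the function equal to $q(a)$ at $j=a$, to $j-m$ for $j<a$, and to $0$ for $j>a$. Dynkin's formula gives
$$q(a)\int_0^\ell\Pr(z_t=a-m)\,dt\le\mathbb E|z_\ell-z_0|+\int_0^\ell\mathbb E|z_t|\,dt .$$
Here $z_0\le3Z$. Since $u\le\theta Z$, we also have $\sqrt{V(t)}\le4\ell Z\le2Z$. The right side is thus at most $7\ell Z+5\ell Z$. Finally $q(a)\ge\max\{v,Z\}\ge Zu/2$, and dividing by $\ell q(a)$ proves the last claim. □

To follow the whole labeling we need three facts about reversible chains. For a function $\phi$ on labelings, let $G\phi=\sup_{t>0}|t\,\partial_tT_t\phi|$.

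**Lemma 3** *For every $\phi\ge0$ and every set $U$ of labelings,*
$$\Big\|\sup_{t\ge0}T_t\phi\Big\|\le2\|\phi\|,\qquad \int_U\inf_{t\ge0}T_t\mathbf 1_U\,d\mu\ge\frac{\mu(U)^2}2,\qquad\|G\phi\|\le\|\phi\| .$$

*Proof* Let $(X_t)$ be the stationary chain. By reversibility,
$$M_t=T_t\phi(X_t)=\mathbb E[\phi(X_0)\mid X_s,\ s\ge t]$$
is a reverse martingale, and $\mathbb E[M_t\mid X_0]=T_{2t}\phi(X_0)$. For the first two bounds it suffices, by continuity of $T_t$, to consider finitely many times. The first is then Doob's inequality followed by Jensen's.

For the second, take $\phi=\mathbf 1_U$ and split the event $\{\min_tM_t\le s\}$ according to the largest $t$ with $M_t\le s$. Each part is determined by the chain from that time on, so $\Pr(X_0\in U,\ \min_tM_t\le s)\le s$. Therefore
$$\int_U\min_tT_{2t}\mathbf 1_U\,d\mu\ge\mathbb E\big[\mathbf 1_U(X_0)\min_tM_t\big]\ge\int_0^{\mu(U)}(\mu(U)-s)\,ds=\frac{\mu(U)^2}{2}.$$

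For the third, let $\psi_t=t\,\partial_tT_t\phi$. Pointwise, $(G\phi)^2\le2\int_0^\infty|\psi_t|\,|t\,\partial_t\psi_t|\,dt/t$. Expanding $\phi$ in orthonormal eigenfunctions gives
$$\int_0^\infty\|\psi_t\|^2\,\frac{dt}t\le\frac{\|\phi\|^2}4,\qquad\int_0^\infty\|t\,\partial_t\psi_t\|^2\,\frac{dt}t\le\frac{\|\phi\|^2}8,$$
because $\int_0^\infty se^{-2s}ds=1/4$ and $\int_0^\infty s(1-s)^2e^{-2s}ds=1/8$. The Cauchy-Schwarz inequality concludes the proof. □

The next lemma is the central step. Although the running time is adaptive, the output cannot concentrate on a small set, and it returns to $U$ with substantial probability.

**Lemma 4** *For every $\phi\ge0$, $\mathbb E[\mathbf 1_{\mathcal E}\,\phi(Y)]\le3\sqrt{\mu(U)}\,\|\phi\|$. Moreover,*
$$\Pr(\mathcal E,\ Y\in U)\ge\mu(U)^2/2-76\eta\,\mu(U).$$

*Proof* For $i>J$ set $Y_i=X$ and $\theta_i=\theta_J$. Let $\mathcal E_i$ be the event that $X\in U$ and no iteration with index above $i$ aborts, so that $\mathcal E_0=\mathcal E$. For a nonnegative function $\rho$ of $(X,S)$, define
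$$F_i(\phi,\rho)=\mathbb E\big[\mathbf 1_{\mathcal E_i}\,T_{\rho\theta_i}\phi(Y_i)\big].$$
Let $\kappa_i\ge0$ be the least constant with $F_i(\phi,\rho)\le\kappa_i\sqrt{\mu(U)}\|\phi\|$ for all $\phi\ge0$ and all $\rho$. The variable $J$ takes finitely many values. For $i$ above all of them, Lemma 3 gives
$$\kappa_i\le2,\qquad F_i(\mathbf 1_U,\rho)\ge\mu(U)^2/2\quad\text{for every }\rho.\tag{4}$$

Now fix $i\ge1$. Put $\rho'=(1+\rho)/2$ if $i\le J$, and $\rho'=\rho$ otherwise. When iteration $i$ is executed, the conditional expectation of $T_{\rho\theta_i/2}\phi(Y_{i-1})$ given the past is $T_{\rho'\theta_i}\phi(Y_i)$. When it succeeds, the test in line 4 gives
$$\big|T_{\rho\theta_{i-1}}\phi(Y_{i-1})-T_{\rho\theta_i/2}\phi(Y_{i-1})\big|\le\eta_i\,G\phi(Y_{i-1}).$$
Let $R_i=\mathbb E[\mathbf 1_{\mathcal E_i\setminus\mathcal E_{i-1}}T_{\rho\theta_i/2}\phi(Y_{i-1})]\ge0$. Taking expectations and using Lemma 3,
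$$\big|F_{i-1}(\phi,\rho)+R_i-F_i(\phi,\rho')\big|\le\eta_iF_i(G\phi,1/2)\le\eta_i\kappa_i\sqrt{\mu(U)}\,\|\phi\|.\tag{5}$$
Hence $\kappa_{i-1}\le(1+\eta_i)\kappa_i$, and every $\kappa_i$ is at most $2e^{4\eta}\le3$.

For $\phi=\mathbf 1_U$ we have $R_i\le\Pr(\mathcal E_i\setminus\mathcal E_{i-1})$, and these probabilities sum to at most $64\eta\mu(U)$ by Lemma 2. The right sides of (5) sum to at most $12\eta\mu(U)$. With (4), this gives $F_0(\mathbf 1_U,\rho)\ge\mu(U)^2/2-76\eta\mu(U)$ for every $\rho$.

Both claims follow, because $\mathbb E[\mathbf 1_{\mathcal E}\phi(Y)]$ is the average of $F_0(\phi,\rho)$ over the constants $\rho\in[0,1/2]$. □

It remains to bound the probability that a single pattern carries to a labeling.

**Lemma 5** *Fix an oriented pattern $S_0$. Let $\gamma(a)$ be the largest probability, over starting counts at least $A$, that lines 3–5 output a labeling with count $a$. For every labeling $y$ with count $a$,*
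$$\Pr(\mathcal E,\ S=S_0,\ Y=y)\le\frac{\delta\,\gamma(a)}{h\,\pi(a)}\,\mu(y).$$

*Proof* On the event $S=S_0$, the law of $X$ is dominated by the measure $\mu/h$ restricted to counts at least $A$. This measure has mass at most $p(A)/h\le\delta/h$. It is invariant under the permutations of transactions that preserve the cover, and so are the rules in lines 3–5. These permutations act transitively on the labelings with count $a$. Started from the dominating measure, the walk therefore spreads mass at most $\delta\gamma(a)/h$ uniformly over those labelings. □

*Proof (of Theorem 1)* Take $U=\{N_\delta\ge h,\ N_{\delta'}<g\}$ and $\eta=\varepsilon/200$. Since $g>h$, we may assume $\delta'>\Lambda^{200D}\delta$. By Lemma 1, every walk then starts above its window $W$.

By Lemmas 1, 2 and 5, for each oriented pattern $S_0$ and each labeling $y$,
$$\Pr(\mathcal E,\ S=S_0,\ Y=y,\ a(Y)\in W)\le24\Lambda^{200D}\frac{\delta}{h\delta'}\,\mu(y).\tag{6}$$
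The left side vanishes unless $a(y)>b$. This holds for at most one orientation of a pattern, and only if its $p$-value under $y$ is at most $\delta'$. Hence fewer than $g$ oriented patterns contribute for each $y\in U$. Summing (6) and applying Lemmas 2 and 4,
$$\frac{\mu(U)^2}2-76\eta\mu(U)\le\Pr(\mathcal E,\ Y\in U)\le\eta\mu(U)+24\Lambda^{200D}\frac{g\delta}{h\delta'}\,\mu(U).$$
Thus $\mu(U)\le154\eta+48\Lambda^{200D}g\delta/(h\delta')$. The claim follows since $\Lambda\ge2$. □

*Proof (of Theorem 2)* Take $U=\{N_\delta\ge h\}$ and $\eta=1/200$, so that $D$ is an absolute constant. We may assume $\delta'>2^{200D}\delta$. We say that the walk *arrives* if $\mathcal E$ holds and either $S$ is fine and $a(Y)\in W$, or $S$ is coarse and $a(Y)=b+1$.

For fine $S$, a walk that reaches line 5 arrives with probability at least $1-\eta$, by Lemmas 1 and 2.

For coarse $S$ we have $b+1\le a(Y_0)\le\max W$, so $L=a(Y_0)-b-1\le175D$. At the counts in this range the total jump rate is at most $2v+3Z\le15Z$. At those above $b+1$,
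$$q(a)\ge a-m\ge\max\{1,\ b+1-m\}\ge Z/(56D),$$
because either $Z=b+1-m$ or $Z=8Du<56D$. With probability $1/2$ we have $\xi\ge1/4$, and then $t=\xi\theta_0$ satisfies $D/4\le Zt\le28D$. The probability of exactly $L$ jumps by time $t$, all downward, is at least
$$e^{-15Zt}\,\frac{(Zt/(56D))^L}{L!},$$
which is bounded below by a positive absolute constant.

Since line 4 aborts with probability less than $1/2$, the walk arrives with probability at least $c\mu(U)$, for an absolute $c>0$.

For a fine pattern, (6) holds with $2$ in place of $\Lambda$. For a coarse pattern, Lemma 1(a) gives $\pi(b+1)\ge\pi(b)/\Lambda\ge\delta'/(140D\Lambda)$, and we use Lemma 5 with $\gamma\le1$. In either case, the probability of arriving at $y$ with a given oriented pattern is at most $C_1\Lambda\delta\mu(y)/(h\delta')$, with $C_1$ absolute.

As before, fewer than $g$ oriented patterns contribute at each $y$ outside $H=\{N_{\delta'}\ge g\}$. Applying Lemma 4 with $\phi=\mathbf 1_H$,
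$$c\mu(U)\le3\sqrt{\mu(U)\mu(H)}+C_1\Lambda\frac{g\delta}{h\delta'} .$$
The first term on the right is at most $c\mu(U)/2+9\mu(H)/(2c)$. Rearranging proves the claim. □

### 3.3 Consequences for TopKWY

**Corollary 1** *There is an absolute constant $C'$ such that, for all $g\ge h\ge1$ and $\alpha,\varepsilon>0$:*

*(a) if $\alpha+\varepsilon<1$ and $\delta=\delta_h(\alpha+\varepsilon)$, then $\delta_g(\alpha)\le\Lambda(\delta)^{C'/\varepsilon^3}\,(g/h)\,\delta$;*

*(b) if $C'\alpha<1$ and $\delta=\delta_h(C'\alpha)$, then $\delta_g(\alpha)\le(\Lambda(\delta)/\alpha)\,(g/h)\,\delta$.*

*Proof* Take $C'=8C+2$. Let $\delta'$ be the claimed bound, which we may assume is below 1. In (a), $\mu(N_\delta\ge h)>\alpha+\varepsilon$, and Theorem 1 with $\varepsilon/2$ gives $\mu(N_\delta\ge h,\ N_{\delta'}<g)\le\varepsilon$. In (b), Theorem 2 gives $2C\alpha<C\mu(N_{\delta'}\ge g)+C\alpha$. In both cases $\mu(N_{\delta'}\ge g)>\alpha$, so $\delta_g(\alpha)\le\delta'$. □

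Write $\delta=\delta_1(\alpha+\varepsilon)$ and $B=\Lambda(\delta)^{C'/\varepsilon^3}$. With the exact permutation distribution, part (a) limits the three variants of TopKWY as follows.

- TopKWY-$g$, which controls the $g$-FWER, reports no pattern with $p$-value above $Bg\delta$.
- TopKWY-$\zeta$, which aims at a proportion $\zeta$ of false discoveries among at most $k$ patterns, uses $g\le\zeta k$. It reports no pattern with $p$-value above $B\zeta k\delta$.
- TopKWY\* returns the least $g$ whose $g$-FWER at the $k$-th smallest $p$-value $p^{(k)}$ is at most $\alpha$. This value is at least $p^{(k)}/(B\delta)$.

Changing the search strategy or the pruning rules cannot overcome these limits. Any larger threshold that is fixed given the transactions and $n_1$ violates the $g$-FWER bound under random labels. Note that the limits concern thresholds: many patterns may still have $p$-values between $\delta$ and $Bg\delta$ in the real data.

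## 4 Bounds for Fisher's Exact Test

In this section we prove the estimates for a single pattern that were used above. By taking complements, each has a mirror image below $m$.

**Lemma 6** *Let $a$ be attainable and $z=a-m$.*

*(a) $\pi(a+1)/\pi(a)\ge1-(z+1)_+/v$. If $z\ge0$, then $\pi(a+1)/\pi(a)<1/(1+z/v)$.*

*(b) If $z>0$, then $\sum_{j\ge a}\pi(j)\le\pi(a)u(z)$.*

*(c) If $z'\ge\max\{z,\sqrt v\}$, then $\sum_{j\ge a}\pi(j)\ge\pi(a)u(z')/10$.*

*(d) If $z>0$, then $p(a)\le9\pi(a)u(z)$.*

*Proof* (a) If $a+1$ is attainable, the ratio is $r(a)/q(a+1)$. It is at least $r(a+1)/q(a+1)=1-(z+1)/q(a+1)$, and $q(a+1)\ge v$ when $z+1\ge0$. For $z\ge0$ it is less than $r(a)/q(a)=1/(1+z/r(a))$, and $r(a)\le v$. If $a$ is the largest attainable count, the ratio is $0$. Both claims still hold, as $v=(x-m)(n_1-m)/n\le z$.

(b) Sum the geometric series given by (a).

(c) Let $L=\lfloor v/(4z')\rfloor\le z'/4$. For $0\le j\le L$, part (a) gives $\pi(a+j)/\pi(a)\ge1-5jz'/(4v)\ge1/2$. Finally, $L+1\ge u(z')/5$.

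(d) Put $w=\min\{z,v\}/6$, and consider the terms $\pi(j)\le\pi(a)$ in the sum defining $p(a)$. Those with $j\ge m$ have $j\ge a$ by (a), so they sum to at most $\pi(a)u(z)$. Those with $j\le m-w$ sum to at most $\pi(a)u(w)\le7\pi(a)u(z)$, by the mirror image of (b). If $w\le1$, at most one term remains.

If $w>1$, we show that none remains. Since $1+s\ge2^s$ on $[0,1]$, part (a) gives
$$\log_2\frac{\pi(a)}{\pi(\lceil m\rceil)}\le-\sum_{i=0}^{\lfloor6w\rfloor-1}\frac iv\le-\frac{9w^2}v .$$
A count $j\in(m-w,m)$ is fewer than $2w$ steps below $\lceil m\rceil$. Each step multiplies $\pi$ by at least $1-w/v\ge4^{-w/v}$. Thus $\pi(j)\ge2^{-4w^2/v}\pi(\lceil m\rceil)>\pi(a)$. □

*Proof (of Lemma 1)* (a) If $Z=b+1-m$, then $b-m\ge Z/2$, and Lemma 6(d) gives $\delta'<p(b)\le18u\,\pi(b)$.

Otherwise $Z=8Du$. The sum defining $p(b)$ has at most $2Z+1$ terms within distance $Z$ of $m$. By Lemma 6(b), the remaining terms on each side sum to at most $u\,\pi(b)$. Hence $\delta'<20Du\,\pi(b)$.

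In both cases $m+Z-b\le8Du+1$, which gives the bound on $\max W-b$.

(b) Let $\lambda=2$ for a fine pattern and $\lambda=\Lambda$ for a coarse one. Consider a step from $a\ge b$ to $a+1\le\min\{A,\max W\}$. In the fine case it multiplies $\pi$ by at least $1-3Z/v\ge2^{-6Z/v}\ge2^{-7/u}$. In the coarse case it multiplies $\pi$ by at least $1/\Lambda\ge\Lambda^{-7/u}$. By part (a),
$$\pi(a)\ge\frac{\lambda^{-175D}\delta'}{20Du}\ge\frac{\delta'}{\Gamma u}\qquad\text{for }b\le a\le\min\{A,\max W\}.$$
If $A\le\max W$, then Lemma 6(c) with $z'=3Z$ gives
$$\delta\ge p(A)\ge\frac{\pi(A)u}{30}\ge\frac{\lambda^{-175D}\delta'}{600D}\ge\frac{\delta'}\Gamma,$$
contrary to the assumption. □

**Lemma 7** *For an absolute constant $C_2$ and every $\delta\in(0,1]$, we have $\Lambda(\delta)\le C_2(n/n_1)\ln^2(2/\delta)$. If every pattern has $\min\{x,n-x\}\ge C_2(n/n_1)\ln(2/\delta)$, then $\Lambda(\delta)=2$.*

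*Proof* By symmetry it suffices to bound $\pi(a)/\pi(a+1)$ for attainable $a,a+1$ with $p(a)>\delta$. Let $z=a-m$. If $z+1\le v/2$, the ratio is at most 2 by Lemma 6(a).

Suppose that $z+1>v/2$. If $z\ge2$, then $v<3z$, so each of the $\lfloor z/2\rfloor$ steps preceding $a$ multiplies $\pi$ by at most $6/7$. Lemma 6(d) then gives $\delta<36(6/7)^{\lfloor z/2\rfloor}$. Whether or not $z\ge2$, it follows that $z+1\le L$, where $L\ge1$ is an absolute multiple of $\ln(2/\delta)$. In particular $v<2L$. The condition on supports excludes this case, since $v\ge\min\{x,n-x\}\,n_1/(4n)$.

Without that condition, (1) bounds the ratio by $1+L/r(a)$. The positive integers $x-a$ and $n_1-a$ have sum at least $n_1-2z$. Their product is therefore at least $\max\{1,\ n_1-2L+1\}\ge n_1/(2L)$. The ratio is at most $1+2L^2n/n_1$. □

## 5 Tightness of the Bounds

We now show that the factors in Corollary 1 and the change of level are needed. Both constructions use $n_1=n/2$ and the family of all closed itemsets. We specify the cover of each item, and add an item common to all transactions so that none is empty.

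In each construction we fix the covers and then take $n$ sufficiently large. The labels in the covers then approach independent fair bits, and Fisher's test approaches the two-sided binomial test.

### 5.1 The Gain Is Attained

**Theorem 3** *Let $0<\alpha\le\beta\le1/2$, $\lambda\ge2$, and $g>2/\alpha$. Let $i$ be the largest integer with $4\beta\lambda^i\le g$. There is a sequence of datasets along which*
$$\Lambda(\delta_1(\beta))\to\lambda\qquad\text{and}\qquad\liminf\frac{\delta_g(\alpha)}{\delta_1(\beta)}\ge\lambda^{i+1}>\frac g{4\beta}.$$
*If $g=\lceil4\beta\lambda^l\rceil$ for an integer $l$, then $\lambda^{i+1}\ge\lambda g/(8\beta)$.*

*Proof* Take $M$ items with disjoint covers of size $s$. Apart from itemsets with $p$-value identically 1, there is one closed itemset for each item. As $n\to\infty$, their $p$-values become independent, and the attainable values below 1 tend to
$$P_j=2^{1-s}\sum_{j'\le j}\binom s{j'}.$$
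Let $s\to\infty$, with $j=\lfloor s/(\lambda+1)\rfloor$ and $M=\lfloor2\beta/P_j\rfloor$. Then $P_j\to0$. The ratios of consecutive binomial coefficients at bounded distance from $j$ tend to $\lambda$, and the ratios are larger further out in the tail. Hence $P_{j+d}/P_j\to\lambda^d$ for every fixed integer $d$. The number of patterns at or below the level $P_{j+d}$ thus converges to a Poisson variable of mean $2\beta\lambda^d$.

Since $1-e^{-2\beta/\lambda}<\beta<1-e^{-2\beta}$, the threshold $\delta_1(\beta)$ is eventually the attainable value corresponding to $P_j$. Its granularity tends to $\lim(s-j)/(j+1)=\lambda$.

For $d=i$ the Poisson mean is at most $g/2$. By Chebyshev's inequality, the limiting probability of $g$ or more patterns is at most $2/g<\alpha$. So $\delta_g(\alpha)$ is at least the next attainable value, which is asymptotic to $\lambda^{i+1}P_j$.

The last claim follows from $i\ge l$ and $4\beta\lambda^l>g-1\ge g/2$. □

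With $\beta=C'\alpha\le1/2$, this matches Corollary 1(b) for $h=1$ up to an absolute constant, simultaneously in $g$, $\alpha$ and $\Lambda$, for infinitely many $g$. With $\beta=\alpha+\varepsilon\le1/2$, it shows that the linear rate in Corollary 1(a) is optimal and that its coefficient must depend on $\Lambda$.

### 5.2 The Level Must Change

**Theorem 4** *For every $\alpha\in(0,1)$ and $K>1$ there is a dataset with $\Lambda(\delta_1(\alpha))=2$ and $\delta_2(\alpha)\ge K\delta_1(\alpha)$.*

*Proof* We first construct Gaussian statistics. Choose $\tau>0$ so small that $\beta=\alpha-K^2\tau^2$ is positive and $1-(1-\beta)e^{-\tau}>\alpha$. Let $\xi_0,\dots,\xi_{M+M'}$ be independent standard normals, and define $w$ by $\Pr(|\xi_0|>w)=\beta$. Put
$$z=\frac{\sqrt{2\ln M}+w}{\sqrt2},\qquad\delta=\Pr(|\xi_0|\ge z),\qquad M'=\lfloor\tau/\delta\rfloor .$$
Consider the two-sided $p$-values of $\xi_0$, of a first group $(\xi_0+\xi_i)/\sqrt2$ with $1\le i\le M$, and of a second group $\xi_i$ with $i>M$.

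As $M\to\infty$, $\max_{1\le i\le M}|\xi_0+\xi_i|-\sqrt{2\ln M}$ tends to $|\xi_0|$ in probability. The critical value for $K\delta$ is $z-o(1)$. At either threshold, $\delta$ or $K\delta$, the first group therefore contains a significant statistic with probability tending to $\beta$. The second group is independent of the first, and $\xi_0$ is significant with probability tending to 0. Hence
$$\Pr(N_\delta\ge1)\to1-(1-\beta)e^{-\tau}>\alpha,\qquad\limsup\Pr(N_{K\delta}\ge2)\le\beta+\frac{K^2\tau^2}2<\alpha .$$
Fix $M$ such that $K\delta<1$ and $\Pr(N_{K\delta}\ge2)<\alpha<\Pr(N_\delta\ge1)$.

Now take disjoint blocks $B_0,\dots,B_{M+M'}$ of $s$ transactions. Item $i$ has cover $B_0\cup B_i$ for $1\le i\le M$, and cover $B_i$ for $i>M$. The nontrivial covers of closed itemsets are exactly these sets and $B_0$. As $s\to\infty$, with $n$ growing sufficiently fast, their $p$-values converge jointly in distribution to those above, by the central limit theorem. For large $s$ we thus have $\delta_1(\alpha)\le\delta$ and $\delta_2(\alpha)\ge K\delta$.

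Finally, $\delta_1(\alpha)\ge\alpha/(M+M'+1)$ by the union bound. Lemma 7 then gives $\Lambda(\delta_1(\alpha))=2$ for large $s$. □

## 6 Conclusion

For Fisher's test under permuted labels, tolerating $g-1$ false discoveries raises the significance threshold at most linearly in $g$, up to a factor depending on the granularity and on the change of level. This holds however the patterns overlap. Closed itemsets attain the linear rate and show that both qualifications are necessary.

Our constants are far too large for numerical use. In particular, Corollary 1(b) applies only at very small levels, while Corollary 1(a) applies at every level but carries the exponent $O(1/\varepsilon^3)$, which we do not claim is optimal. It remains open whether its coefficient can be made polynomial in $\Lambda$ and $1/\varepsilon$.
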